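# Exact size of honest confidence sets for slopes linked by an unknown transformation in scalar-on-function regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask what a non-linear relation $\beta_1=g\circ\beta_2$ between two regression slopes reveals about the slopes themselves. Confidence sets are required to cover every measurable slope obeying a given bound, however irregular. When $g$ is linear, such sets do not shrink. For an arbitrary compact class of candidate transformations, we find the smallest limiting $L_2$ radius exactly. It can vanish even when $g$ is unknown apart from convexity and one normalization. We then give a lower bound for the limit distribution of $\sqrt n$ times the squared radius, valid for every honest procedure, and construct a ball that attains it at smooth slopes. The constant in this bound is the value of an obstacle problem.

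## 1. Introduction

### 1.1. Background, Problem of Interest and Literature Review

Guha Niyogi and Dhar (2024) consider two scalar-on-function regressions whose slopes satisfy $\beta_1=g\circ\beta_2$, and test whether $g$ is linear. Here "linear" includes an intercept. Suppose that their test rejects. Can we then learn something about the slopes that a linear relation would not have told us?

We show that we can, and that the gain concerns confidence sets. A covariance operator is compact, so a rapid oscillation of the slope barely affects the data. Confidence statements for functional regression, such as those of Babii (2020), therefore assume smoothness that the data cannot confirm.

The same obstruction is well understood in other models. Confidence balls adapt only over a limited range of smoothness, and they do not shrink if no smoothness is assumed (Cai and Low, 2006; Robins and van der Vaart, 2006; Bull and Nickl, 2013). This limited range persists in the recent work of Aronow and Lopatto (2026). The usual remedy removes the difficult functions from the model through a self-similarity condition (Szabó, van der Vaart and van Zanten, 2015; Nickl and Szabó, 2016).

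A curved transformation offers another route. An oscillation that averages to zero in $\beta_2$ need not average to zero in $g\circ\beta_2$, so the first sample may expose it. However, a change in the unknown $g$ may explain the same effect. We determine when the oscillation is exposed, and how precisely. We know of no earlier treatment of this question.

### 1.2. Contributions

The first contribution is an exact formula for the smallest limiting radius (Theorem 4.2). It holds for every compact class of continuous transformations, every bounded slope, and all injective covariance operators. The theorem also identifies which transformations can be ruled out without smoothness of the slopes.

The second contribution is a rate for strongly convex $g$ in a possibly infinite-dimensional class (Theorem 4.4). A set with no smoothing parameter has radius of order $\max\{n^{-p/(2p+2a+1)},n^{-1/4}\}$. Here $p\neq a+1/2$ is the unknown smoothness of the slope, and the eigenvalues decay as $k^{-2a}$. This order cannot be improved even if $g$ is known.

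The third contribution is an efficiency theorem at the scale $n^{-1/4}$ (Theorem 4.5). Asymptotically, $\sqrt n$ times the squared radius of any honest set is stochastically at least $\tau(z_\alpha+Z)_+$, where $Z$ is standard normal and $\tau$ is given by (4.2). We construct a ball with exactly this limit. Both of our sets have the stated coverage in finite samples.

### 1.3. Challenges

The first challenge is that the parameter space is not convex. We relax it by the oscillating sequences of Young (1969). The role of extreme points in turning weak into strong convergence is known from Visintin (1984). Our first set is a ball in a weak norm, as in Castillo and Nickl (2013), but it is not intersected with a smoothness class.

The second challenge is to separate hidden oscillation from error in $g$. We use a weighted Bregman divergence whose weight annihilates the unknown part of $g$. Bregman and duality-gap bounds are standard in regularization theory (Burger and Osher, 2004; Clason, Kaltenbacher and Wachsmuth, 2016). There the convex function is a penalty chosen by the analyst, whereas here it is an unknown part of the model.

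The third challenge is the exact constant. Our ball uses a linear statistic corrected by its worst bias, following Donoho (1994) and Armstrong and Kolesár (2018), and the sample splitting of Robins and van der Vaart (2006). The best linear statistic depends on the slope, on $g$ and on both covariance operators. It must be learned without losing coverage.

### 1.4. Organization of the article

Section 2 states the problem, and Section 3 constructs the two confidence sets. Section 4 contains the results, Section 5 gives examples, and Section 6 discusses limitations. The proofs are in the Appendix.

### 1.5. Notation

Let $I=[-1,1]$. The inner product and norm of $L_2[0,1]$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$; the latter also denotes the operator norm. The Hölder space $C^p$ consists of functions whose derivative of order $\lceil p\rceil-1$ is Hölder with exponent $p-\lceil p\rceil+1$. Its 1-periodic version is $C^p_{\rm per}$. We write
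$$D_h(u,v)=h(u)-h(v)-h'(v)(u-v).$$
The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

## 2. Formulation of the problem

### 2.1. Description of the model

We observe two independent i.i.d. samples
$$Y_{si}=\mu_s+\langle\beta_s,X_{si}-EX_s\rangle+\epsilon_{si},\qquad i=1,\dots,n,\quad s=1,2.$$
The errors are centred Gaussian with known variances and are independent of the covariates. After dividing $(Y_s,X_s)$ by the error standard deviation, we may take $\epsilon_{si}\sim N(0,1)$. The intercepts and the laws of the covariates are unknown.

Let $\mathcal B$ be the set of all measurable $b:[0,1]\to I$, and let $\mathcal G$ be a given class of continuous functions on $I$. We assume
$$\beta_2=\beta\in\mathcal B,\qquad \beta_1=g\circ\beta,\qquad g\in\mathcal G .$$

Let $\Gamma_s$ be the covariance operator of $X_s$, and put $\|f\|_{\Gamma_s}=\|\Gamma_s^{1/2}f\|$. Put $\|f\|_{\mathcal H_s}=\|x\|$ if $f=\Gamma_s^{1/2}x$, and $\|f\|_{\mathcal H_s}=\infty$ if there is no such $x$.

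### 2.2. Statement of the problem

Fix $\alpha\in(0,1)$. A random set $M_n\subset\mathcal B\times\mathcal G$ is *honest* if
$$P_{b,h}\{(b,h)\in M_n\}\ge1-\alpha\quad\text{for all }(b,h)\in\mathcal B\times\mathcal G.$$
A set for the slope alone is identified with its product with $\mathcal G$. We measure size by the radius about the true slope,
$$\rho(M_n)=\sup\{\|b-\beta\|:(b,h)\in M_n\},\qquad\rho(\emptyset)=0.$$
The projection of $M_n$ on $\mathcal G$ is denoted by $\mathcal G(M_n)$. The problem is to find how small these can be under $P=P_{\beta,g}$.

## 3. Development of methodology

### 3.1. A joint confidence set

Let $\hat\Gamma_s$ be the sample covariance operator with divisor $n$. Denote its non-zero eigenvalues, in decreasing order, by $\hat\lambda_{sk}$, and its eigenfunctions by $\hat\phi_{sk}$. The untruncated principal component estimator is
$$\hat\beta_s=\sum_k\hat b_{sk}\hat\phi_{sk},\qquad \hat b_{sk}=\frac1{n\hat\lambda_{sk}}\sum_iY_{si}\langle X_{si}-\bar X_s,\hat\phi_{sk}\rangle .$$
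We use all truncation levels at once, through the seminorm
$$|f|_s^2=\sup_{K\ge1}\frac1K\sum_{k\le K}\hat\lambda_{sk}\langle f,\hat\phi_{sk}\rangle^2 .$$
Define
$$\hat M_n=\{(b,h)\in\mathcal B\times\mathcal G:\ n|\hat\beta_1-h\circ b|_1^2\le2/\alpha,\ \ n|\hat\beta_2-b|_2^2\le2/\alpha\}.\tag{3.1}$$

### 3.2. A confidence ball with optimal weights

**Step 1.** Let $n\ge8$, $m=\lceil n/\log n\rceil$ and $\alpha'=\alpha/\log n$. From the first $m$ observations of each sample, compute any estimator $\tilde\beta\in\mathcal B$, and compute (3.1) with $\alpha'$ in place of $\alpha$. Let $\tilde{\mathcal G}$ be the projection of that set on $\mathcal G$. If it is empty, take $\tilde{\mathcal G}=\mathcal G$.

**Step 2.** Consider weights $\omega=(\omega_{si})_{s=1,2;\,i>m}$ that sum to zero within each sample, with Euclidean norm $|\omega|$. Put
$$w_s^\omega=\sum_{i>m}\omega_{si}X_{si},\qquad F^h_t(v)=w_1^\omega(t)h(v)+w_2^\omega(t)v,$$
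$$A(\omega)=\sup_{h\in\tilde{\mathcal G}}\int_0^1\max_{v\in I}\{(v-\tilde\beta(t))^2-F_t^h(v)\}\,dt,$$
$$Q_1(\omega)=A(\omega)+\sup_{h\in\tilde{\mathcal G}}\int_0^1 F^h_t(\tilde\beta(t))\,dt,\qquad Q_2(\omega)=\sup_{h\in\tilde{\mathcal G}}\int_0^1 \{(F^h_t)'(\tilde\beta(t))\}^2dt.$$
Both $Q_1$ and $Q_2$ are convex and non-negative. Let $\hat\omega$ be the unique minimizer of
$$\sqrt n\,(\log n)\{Q_1(\omega)+Q_2(\omega)\}+n|\omega|^2.\tag{3.2}$$

**Step 3.** Set
$$\hat S=A(\hat\omega)+\sum_{s,\,i>m}\hat\omega_{si}Y_{si}+z_{\alpha-\alpha'}|\hat\omega|,\qquad \hat B_n=\{b\in\mathcal B:\|b-\tilde\beta\|^2\le\hat S_+\}.$$

## 4. Main results

The assumptions on the covariates, for $s=1,2$:

- **(C1)** $E\|X_s\|^2<\infty$, and $\Gamma_s$ is injective.
- **(C2)** $X_s$ has continuous paths, $E\|X_s\|_\infty^2<\infty$, and $E\langle X_s-EX_s,f\rangle^4\le C\|f\|_{\Gamma_s}^4$ for all $f$.
- **(C3)** The eigenfunctions of $\Gamma_s$ are the trigonometric basis $(\phi_k)$, ordered by frequency. Its eigenvalues satisfy $\lambda_{sk}\asymp k^{-2a}$ for some $a>1/2$.

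*Remark.* Continuous Gaussian processes satisfy (C2). Condition (C3) is used only to obtain explicit rates.

The assumptions on the transformations:

- **(G1)** $\mathcal G$ is compact in the uniform norm.
- **(G2)** $\mathcal G$ is bounded in $C^2(I)$ and is contained in $g+\Psi$ for a linear space $\Psi$. For each $\psi\in\Psi$, we have $g+\epsilon\psi\in\mathcal G$ when $|\epsilon|$ is small.
- **(G3)** $\mathcal G$ is bounded in $C^r(I)$ for an integer $r\ge2a+3$, and $h''\ge2\kappa>0$ for all $h\in\mathcal G$.

*Remark.* The space $\Psi$ describes what is unknown about $g$. It may be $\{0\}$, and it may be infinite-dimensional.

The assumptions on the true slope:

- **(S1)** $\beta\in C^p_{\rm per}$ for some $p>0$.
- **(S2)** Some $w_0\in C^{2a}_{\rm per}$ with $w_0\ge1$ satisfies $\langle w_0,\psi\circ\beta\rangle=0$ for all $\psi\in\Psi$.
- **(S3)** Either $\beta$ has range $I$, or $\Psi$ is finite-dimensional and no non-zero member of $\Psi$ vanishes on the whole range of $\beta$.

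*Remark.* Section 5 verifies (S2) and (S3) in examples. These conditions affect only the size of the sets, as the next lemma shows.

**Lemma 4.1.** *The set $\hat M_n$ is honest for every $n$. If $\mathcal G$ is bounded in $C^2(I)$, then $\hat B_n$ is honest for every $n\ge8$ and every choice of $\tilde\beta$.*

### 4.1. The limiting radius

Let $K_h\subset\mathbb R^2$ be the convex hull of the graph of $h$. For $(v,u)\in K_h$, define
$$V_h(v,u)=\max\{\operatorname{Var}U:\ U\text{ takes values in }I,\ EU=v,\ Eh(U)=u\}.$$
Call $h\in\mathcal G$ *compatible* if $(\beta_2(t),\beta_1(t))\in K_h$ for almost every $t$. The compatible functions form a closed set $\mathcal G^*$ containing $g$. Define $R\ge0$ by
$$R^2=\sup_{h\in\mathcal G^*}\int_0^1V_h(\beta_2(t),\beta_1(t))\,dt.\tag{4.1}$$

**Theorem 4.2.** *Assume (C1) and (G1).*

*(i) For every $n$, every honest $M_n$, every $x<R$ and every $h\in\mathcal G^*$,*
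$$P\{\rho(M_n)>x\}\ge1-\alpha,\qquad P\{h\in\mathcal G(M_n)\}\ge1-\alpha.$$

*(ii) Fix $\eta>0$. With probability tending to one, $\rho(\hat M_n)\le R+\eta$ and every member of $\mathcal G(\hat M_n)$ is within uniform distance $\eta$ of $\mathcal G^*$.*

**Corollary 4.3.** *Assume (C1) and (G1).*

*(a) If $g$ is linear, then $R^2=\int(1-\beta^2)$.*

*(b) Let $\mathcal G=\{g\}$. Then $R=0$ if and only if $(\beta_2(t),\beta_1(t))$ is an extreme point of $K_g$ for almost every $t$. This holds for all $\beta$ if and only if $g$ is strictly convex or strictly concave.*

*(c) Let $\mathcal G$ be a convex set of strictly convex functions. Suppose that every $h\in\mathcal G$ with $h\circ\beta\le g\circ\beta$ a.e. has $h\circ\beta=g\circ\beta$ a.e. Then $R=0$. The converse holds when $\|\beta\|_\infty<1$.*

*(d) Let all members of $\mathcal G$ be real-analytic, and let $g$ be strictly convex or strictly concave. Let $\mathcal B_0\subset\mathcal B$ consist of the slopes with a given modulus of continuity on a fixed interval $T$, however short. If $\beta\in\mathcal B_0$ is not constant on $T$, then $\rho(\hat M_n\cap(\mathcal B_0\times\mathcal G))\to0$ in probability.*

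*Remark.* By (c), a free intercept prevents shrinkage when $\|\beta\|_\infty<1$. For a continuous slope with range $I$, fixing the single number $\int_I g$ is enough for shrinkage. Part (d) needs no normalization of $g$: regularity assumed on a short interval controls the slope on all of $[0,1]$.

*Remark.* A linear $h$ is compatible only if $\beta_1=h\circ\beta_2$. Linearity can therefore be tested consistently without smoothness. The hypothesis of a quadratic relation cannot be, if $\mathcal G$ is large enough. Indeed, when $\|\beta\|_\infty^2<c<1$, the function $h(v)=L(v^2-c)$ meets the compatibility condition for large $|L|$, whatever $g$ is.

### 4.2. Rate of convergence

Let $\delta_n=\max\{n^{-p/(2p+2a+1)},n^{-1/4}\}$.

**Theorem 4.4.** *Assume (C1)–(C3) and (G1)–(G3).*

*(i) Under (S1) and (S2), $\rho(\hat M_n)=O_P(\delta_n)$ if $p\ne a+1/2$. At $p=a+1/2$ the bound holds with an extra factor $\sqrt{\log n}$. The bounds are uniform over slopes for which $\|\beta\|_{C^p}$ and $\|w_0\|_{C^{2a}}$ stay bounded.*

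*(ii) Let $\mathcal G=\{g\}$ and $p,L>0$. There is $c>0$ such that every honest sequence satisfies*
$$\liminf_n\ \sup_{\beta\in\mathcal B,\ \|\beta\|_{C^p_{\rm per}}\le L}P\{\rho(M_n)\ge c\delta_n\}\ge(1-\alpha)/2.$$

### 4.3. Asymptotic distribution of the radius

Call $w\in L_2[0,1]$ *feasible* if $\langle w,\psi\circ\beta\rangle=0$ for all $\psi\in\Psi$ and, for almost every $t$,
$$w(t)\,D_g(y,\beta(t))\ge(y-\beta(t))^2\quad\text{for all }y\in I.$$
With the convention $\inf\emptyset=\infty$, define
$$\tau^2=\inf\{\|w\|_{\mathcal H_1}^2+\|w\cdot(g'\circ\beta)\|_{\mathcal H_2}^2:\ w\text{ feasible}\}.\tag{4.2}$$
Under (G2), feasibility forces $|w|\ge c$, so $\tau>0$. Put $d_n=\sup_{h\in\tilde{\mathcal G}}\|h-g\|_{C^1}$.

**Theorem 4.5.** *Assume (C1) and (G2), and let $|\beta|<1$ a.e.*

*(i) For every honest sequence and every $x>0$,*
$$\liminf_nP\{\sqrt n\,\rho(M_n)^2\ge x\}\ge\Phi(z_\alpha-x/\tau).$$

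*(ii) Assume also (C2), $\tau<\infty$, and*
$$\|\tilde\beta-\beta\|^2+d_n^2=o_P\{1/(\sqrt n\log n)\}.\tag{4.3}$$
*Then, with $Z\sim N(0,1)$,*
$$\sqrt n\,\rho(\hat B_n)^2\ \xrightarrow{d}\ \tau\,(z_\alpha+Z)_+ .$$
*Thus $\hat B_n$ attains the bound in (i) for all $x$ simultaneously.*

*(iii) Assume (C1)–(C3), (G1)–(G3) and (S1)–(S3), with $p>a+1/2$. Let $\tilde\beta$ be the principal component estimator from the first $m$ observations, clipped to $I$, that retains the eigenvalues above $(n/\log^6n)^{-a/(2a+1)}$. Then $\tau<\infty$ and (4.3) holds.*

*Remark.* The bound in (i) holds at each individual slope, even for a procedure designed for that slope. The order $n^{-1/4}$ also appears in Li (1989). There it comes from a chi-squared statistic in $n$ dimensions, and here from one linear statistic.

*Remark.* If $g$ is known, then $d_n=0$. Under the conditions of Hall and Horowitz (2007), which Guha Niyogi and Dhar adopt, the principal component estimator has squared error $O_P(m^{-(2\gamma_2-1)/(\gamma_1+2\gamma_2)})$. Here $\gamma_1$ and $\gamma_2$ are the decay exponents of the eigenvalues and of the slope coefficients. Their restriction $\gamma_2>1+\gamma_1/2$ makes the exponent exceed $1/2$, so (4.3) then holds without (C3).

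## 5. Examples

Throughout this section, assume (C1)–(C3), (G1)–(G3) and (S1).

**Finitely many unknown coefficients.** Let $\psi_1,\dots,\psi_d$ be a basis of $\Psi$. Suppose that every non-zero $\psi\in\Psi$ takes both signs on the range of $\beta$. Then (S3) holds.

To verify (S2), consider the vectors $(\langle w,\psi_j\circ\beta\rangle)_{j\le d}$ with $w\ge0$ smooth and periodic. They form a convex cone contained in no closed half-space, so they fill $\mathbb R^d$. Hence $w_0=1+w$ satisfies (S2) for some such $w$.

For instance, let $g(v)=v^2+\theta v$ with $\theta$ unknown. At a smooth slope that changes sign, the radius is of order $n^{-1/4}$, with
$$\tau^2=\inf\{\|w\|^2_{\mathcal H_1}+\|(2\beta+\theta)w\|^2_{\mathcal H_2}:\ w\ge1,\ \langle w,\beta\rangle=0\}.$$
If instead $0<\beta<1$, Corollary 4.3(c) shows that no honest set shrinks.

**Only one known coefficient.** Suppose that only the constant term in the Chebyshev expansion of $g$ is known, so that
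$$\Psi=\Big\{\psi\in C^r(I):\int_0^\pi\psi(\cos x)\,dx=0\Big\}.$$
Let $\beta=\cos\vartheta$, where $\vartheta$ is smooth, $\vartheta'>0$ and $\vartheta(t+1)=\vartheta(t)+2\pi$. Then (S3) holds, and (S2) holds with $w_0$ proportional to $\vartheta'$.

For $\beta(t)=\cos2\pi t$ the constant is explicit. Averaging $w(t)$ and $w(1-t)$ preserves feasibility and does not increase the objective in (4.2). A symmetric feasible $w$ is orthogonal to every $\cos2\pi kt$ with $k\ge1$, so it is constant. Therefore
$$\tau=\frac{2}{\min_Ig''}\Big(\|1\|_{\mathcal H_1}^2+\|g'\circ\beta\|_{\mathcal H_2}^2\Big)^{1/2}.$$

## 6. Discussion

A curved relation between two slopes can replace the smoothness assumption behind a confidence set. Formula (4.1) says exactly when it does, and (4.2) gives the best radius at smooth slopes.

We have assumed Gaussian errors with known variances and a known bound on $\beta_2$. Explicit rates are proved only under (C3), and a factor $\sqrt{\log n}$ remains at $p=a+1/2$. When $R=0$ but $\tau=\infty$, the optimal radius tends to zero more slowly than $n^{-1/4}$, and we have not determined its order. We have not studied numerical performance.

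## Appendix A. Technical details

For a pair $(b,h)$, write $\Delta_1=h\circ b-\beta_1$ and $\Delta_2=b-\beta$. Keeping the intercepts and covariate laws fixed, the Kullback–Leibler divergence between $P$ and $P_{b,h}$ is
$$\tfrac n2\big(\|\Delta_1\|_{\Gamma_1}^2+\|\Delta_2\|_{\Gamma_2}^2\big).\tag{A.1}$$

**Proof of Lemma 4.1.** Given the covariates, the variables $(n\hat\lambda_{sk})^{1/2}\langle\hat\beta_s-\beta_s,\hat\phi_{sk}\rangle$ are independent $N(0,1)$. The running averages of their squares form a non-negative reverse martingale with mean one. Doob's inequality gives
$$P\{n|\hat\beta_s-\beta_s|_s^2>x\}\le1/x,$$
so $\hat M_n$ is honest. By the triangle inequality, every $(b,h)\in\hat M_n$ also satisfies
$$|\Delta_s|_s\le\varepsilon_n:=\sqrt{2/(n\alpha)}+\max_s|\hat\beta_s-\beta_s|_s=O_P\{(n\alpha)^{-1/2}\}.\tag{A.2}$$
This bound is uniform in $(\beta,g)$ and in $\alpha$.

For the ball, condition on the data of Step 1 and on all covariates. The weights $\hat\omega$ are then fixed. Since they sum to zero within each sample,
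$$\hat S=A(\hat\omega)+\int F_t^g(\beta(t))\,dt+|\hat\omega|(z_{\alpha-\alpha'}+Z),\qquad Z\sim N(0,1).\tag{A.3}$$
If $g\in\tilde{\mathcal G}$, take $h=g$ and $v=\beta(t)$ in the definition of $A$. This shows that the first two terms add up to at least $\|\beta-\tilde\beta\|^2$. Coverage can thus fail only if $g\notin\tilde{\mathcal G}$ or $Z<-z_{\alpha-\alpha'}$. These events have total probability at most $\alpha$. ∎

Let $\Lambda_h$ be the convex hull of $\{(v,h(v),v^2):v\in I\}$. It is compact and equals the set of all means $E(U,h(U),U^2)$. Thus
$$V_h(v,u)=\max\{q:(v,u,q)\in\Lambda_h\}-v^2,$$
which is upper semicontinuous. The following lemma is classical.

**Lemma A.1.** *A function $[0,1]\to\mathbb R^3$ is a weak $L_2$ limit of a sequence $(b_j,h\circ b_j,b_j^2)$, with $b_j\in\mathcal B$, if and only if it is measurable and takes values in $\Lambda_h$ a.e.*

*Proof.* The $\Lambda_h$-valued functions form a closed convex set, which is weakly closed.

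Conversely, let $H$ be $\Lambda_h$-valued, and split $[0,1]$ into $j$ equal cells. The average of $H$ over a cell is a finite convex combination of points $(v,h(v),v^2)$. Let $b_j$ take these values $v$ on subintervals of the corresponding relative lengths. Then $(b_j,h\circ b_j,b_j^2)-H$ is bounded and has mean zero on every cell, so it tends weakly to zero. ∎

**Proof of Theorem 4.2.** (i) Let $h\in\mathcal G^*$. Apply Lemma A.1 to $(\beta,\beta_1,\beta^2+V_h(\beta,\beta_1))$. The resulting sequence satisfies
$$\|b_j-\beta\|^2\to\int V_h(\beta,\beta_1).$$
The operators $\Gamma_s^{1/2}$ are compact, so (A.1) tends to zero along $(b_j,h)$ for fixed $n$. Pinsker's inequality and honesty give $\liminf_jP\{(b_j,h)\in M_n\}\ge1-\alpha$. Both assertions follow.

(ii) For any $f$ and any integer $K\geq1$,
$$\|f\|_{\Gamma_s}^2\le K|f|_s^2+\big(K^{-1}\operatorname{tr}\hat\Gamma_s+\|\hat\Gamma_s-\Gamma_s\|\big)\|f\|^2.$$
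Take $K=\lceil\sqrt n\rceil$. By (A.2) and the law of large numbers, $\|\Delta_1\|_{\Gamma_1}+\|\Delta_2\|_{\Gamma_2}\to0$ in probability, uniformly over $\hat M_n$.

Now take any deterministic sequence $(b_j,h_j)$ along which these two norms tend to zero. Boundedness and injectivity imply that $b_j\to\beta$ and $h_j\circ b_j\to\beta_1$ weakly. Along a subsequence, $h_j\to h\in\mathcal G$ uniformly and $b_j^2\to q$ weakly. Lemma A.1 gives $(\beta,\beta_1,q)\in\Lambda_h$ a.e. Hence $h\in\mathcal G^*$, and along this subsequence
$$\lim_j\|b_j-\beta\|^2=\int(q-\beta^2)\le\int V_h(\beta,\beta_1)\le R^2.\tag{A.4}$$
By contradiction, sufficiently small values of the two norms force both conclusions of (ii). ∎

**Proof of Corollary 4.3.** (a) We always have $V_h(v,u)\le1-v^2$. For linear $g$, a variable $U\in\{-1,1\}$ gives equality with $h=g$.

(b) A point of the graph is extreme in $K_g$ exactly when the only probability measure on the graph with that barycentre is the point mass. This is equivalent to $V_g=0$ at that point.

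If all graph points are extreme, no three are collinear. The second divided difference of $g$ then has no zero on the connected set $\{x<y<z\}$, so it has constant sign. The converse is the strict form of Jensen's inequality.

(c) Jensen's inequality gives $h\circ\beta\le\beta_1$ for compatible $h$. By strict convexity, $V_h(\beta,\beta_1)=0$ exactly where equality holds. This proves the first claim.

Conversely, suppose $h\circ\beta\le g\circ\beta$, strictly on a set of positive measure. Put $h_\epsilon=(1-\epsilon)g+\epsilon h$. The set $K_{h_\epsilon}$ is the region between the graph of $h_\epsilon$ and its chord. The chord of $g$ exceeds $g$ by a positive margin on $[-\|\beta\|_\infty,\|\beta\|_\infty]$. Thus $h_\epsilon$ is compatible for small $\epsilon>0$, and $R>0$.

(d) In the argument leading to (A.4), the Arzelà–Ascoli theorem gives $b_j\to\beta$ uniformly on $T$. Hence $h=g$ on the interval $\beta(T)$, and on $I$ by analyticity. By (b), the limit in (A.4) is zero. ∎

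The next proof uses a resolvent comparison familiar from kernel regression; see Caponnetto and De Vito (2007).

**Lemma A.2.** *Assume (C1)–(C3), and let $K_n=(n/\log n)^{1/(2a+1)}$. Let $\Pi_K$ project on the eigenfunctions of $\hat\Gamma_s$ with eigenvalue above $K^{-2a}$. On an event $\Omega_n$ determined by the covariates, with $P(\Omega_n)\to1$, the following hold for $s=1,2$, $0<p<2a$, $1\le K\le K_n$, $f\in C^p_{\rm per}$ and $\Delta\in L_2$:*
$$\operatorname{rank}\Pi_K\le CK,\qquad\|f-\Pi_Kf\|\le C\|f\|_{C^p}K^{-p},\tag{A.5}$$
$$|\langle f,\Delta\rangle|\le C\|f\|_{C^p}\Big\{|\Delta|_s\sum_{0\le j\le\log_2K}2^{j(a+1/2-p)}+K^{-p}\|\Delta\|\Big\}.\tag{A.6}$$

*Proof.* Drop the index $s$, take $EX=0$, and put $\lambda_*=K_n^{-2a}$. By (C2) and the Cauchy–Schwarz inequality,
$$E\{\|(\Gamma+\lambda_*)^{-1}X\|^2\|X\|^2\}\le C\sum_k\frac{\lambda_k}{(\lambda_k+\lambda_*)^2}\le CK_n^{2a+1}.$$
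The Hilbert–Schmidt norm of $(\Gamma+\lambda_*)^{-1}(n^{-1}\sum_i X_i\otimes X_i-\Gamma)$ is therefore $O_P\{(\log n)^{-1/2}\}$. The centring term has norm $\|(\Gamma+\lambda_*)^{-1}\bar X\|\|\bar X\|$, which is of smaller order.

Consequently, on an event $\Omega_n$ of probability tending to one, $E_\lambda=(\Gamma+\lambda)^{-1}(\hat\Gamma-\Gamma)$ has norm at most $1/2$ for all $\lambda\ge\lambda_*$. Take $\lambda=K^{-2a}$.

The self-adjoint operator $(\Gamma+\lambda)^{-1/2}(\hat\Gamma-\Gamma)(\Gamma+\lambda)^{-1/2}$ is similar to $E_\lambda$, so its norm is at most $1/2$. Thus $\hat\Gamma\preceq\frac32\Gamma+\frac12\lambda$, and
$$\operatorname{rank}\Pi_K\le\#\{k:\lambda_k>\lambda/3\}\le CK.$$

Since $(\hat\Gamma+\lambda)^{-1}=(1+E_\lambda)^{-1}(\Gamma+\lambda)^{-1}$,
$$\|f-\Pi_Kf\|\le2\|\lambda(\hat\Gamma+\lambda)^{-1}f\|\le4\|\lambda(\Gamma+\lambda)^{-1}f\|.$$
Jackson's inequality gives $\sum_{k\ge2^j}\langle f,\phi_k\rangle^2\le C\|f\|_{C^p}^22^{-2jp}$. As $p<2a$, the square of the last norm is at most
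$$C\|f\|_{C^p}^2\sum_{j\ge0}\min\{1,(2^j/K)^{4a}\}2^{-2jp}\le C\|f\|^2_{C^p}K^{-2p}.$$
This proves (A.5).

For (A.6), let $J=\lfloor\log_2K\rfloor$ and write
$$f=\Pi_1f+\sum_{j=1}^J(\Pi_{2^j}-\Pi_{2^{j-1}})f+(f-\Pi_{2^J}f).$$
Apply Cauchy–Schwarz to each term, using (A.5) and $\|\Pi_{2^j}\Delta\|^2\le2^{2aj}(\operatorname{rank}\Pi_{2^j})|\Delta|_s^2$. ∎

If $a+1/2<p<2a$, then $K_n^{-p}=o(n^{-1/2})$. So (A.2) and (A.6) give, on $\Omega_n$ and for all $(b,h)\in\hat M_n$,
$$|\langle f,\Delta_s\rangle|\le C\|f\|_{C^p}\,\varepsilon_n\qquad(f\in C^p_{\rm per}).\tag{A.7}$$

**Proof of Theorem 4.4.** (i) Decreasing $p$ if necessary, we may assume $p<2a$ without changing the asserted rate. For $(b,h)\in\hat M_n$, put $\psi=h-g\in\Psi$. We have the identity
$$D_h(b,\beta)=\Delta_1-(h'\circ\beta)\Delta_2-\psi\circ\beta.\tag{A.8}$$
Integrating against $w_0$ removes the last term. By (G3),
$$\kappa\|\Delta_2\|^2\le\langle w_0,\Delta_1\rangle-\langle w_0\cdot(h'\circ\beta),\Delta_2\rangle.$$
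On $\Omega_n$, the first term is at most $C\varepsilon_n$, by (A.7) with any exponent in $(a+1/2,2a)$. The functions $w_0\cdot(h'\circ\beta)$ are bounded in $C^p_{\rm per}$, uniformly in $h$.

If $p>a+1/2$, a second use of (A.7) gives
$$\|\Delta_2\|^2\le C\varepsilon_n.\tag{A.9}$$
If $p<a+1/2$, use (A.6) with $K=n^{1/(2p+2a+1)}$ and solve the resulting quadratic inequality:
$$\|\Delta_2\|^2\le C\{\varepsilon_nK^{a+1/2-p}+K^{-2p}\}=O_P(K^{-2p}).$$
If $p=a+1/2$, the same argument applies with $\log n$ in place of $K^{a+1/2-p}$.

(ii) For $p\ge a+1/2$, apply Theorem 4.5(i), proved below, at $\beta=0$ with small $x$.

Otherwise let $q=\lceil a\rceil$. For $0\le k<2^q$, let $\sigma_k$ be $+1$ or $-1$ according as the binary digit sum of $k$ is even or odd. Prouhet's identity states that $\sum_k\sigma_kk^l=0$ for $0\le l<q$. Fix a non-zero $\varphi\in C_c^\infty(0,1)$, and put
$$\chi(x)=\sum_k\sigma_k\varphi(2^qx-k).$$
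For every continuous odd $G$, we have $G(\chi(x))=\sum_k\sigma_kG(\varphi(2^qx-k))$. Hence $G\circ\chi$ is orthogonal to all polynomials of degree below $q$.

With $J=\lceil n^{1/(2p+2a+1)}\rceil$ and $e\in\{-1,1\}^J$, define
$$b_e(t)=c_0J^{-p}\sum_{j=0}^{J-1}e_j\chi(Jt-j).$$
These slopes lie in the stated class if $c_0$ is small. Let $f$ be either $b_e-b_{e'}$ or $g\circ b_e-g\circ b_{e'}$. On each cell $[j/J,(j+1)/J]$, $f$ is an odd function of $\chi(Jt-j)$, so it has $q$ vanishing moments there.

Integrating $q$ times within each cell gives a periodic $H$ with $H^{(q)}=f$ and $\|H\|\le J^{-q}\|f\|$. Thus $\sum_kk^{-2q}\langle f,\phi_k\rangle^2\le CJ^{-2q}\|f\|^2$. Hölder's inequality yields $\|f\|_{\Gamma_s}\le CJ^{-a}\|f\|$. By (A.1), all pairwise divergences are at most $Cc_0^2J$.

The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) provides at least $2^{J/8}$ of these slopes at mutual distances at least $c_1J^{-p}$. By Fano's inequality, any rule identifies the true one with average probability at most
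$$\frac{Cc_0^2J+\log2}{(J/8)\log2}\le\frac{1-\alpha}2$$
for small $c_0$ and large $n$. If $M_n$ covers the truth and $\rho(M_n)<c_1J^{-p}$, then it contains none of the other slopes, and so identifies the truth. The assertion follows from honesty. ∎

**Proof of Theorem 4.5(i).** *Step 1: duality.* Let $\mathcal U$ consist of the bounded measurable functions that vanish on $\{|\beta|>1-1/k\}$ for some $k$. Take $u\in\mathcal U$ and $\psi\in\Psi$. Take also finitely many points $y_j\in I$ and non-negative $q_j\in\mathcal U$ with $\sum_j\int q_j(y_j-\beta)^2=1$. Put
$$f_1=(g'\circ\beta)u+\sum_jq_jD_g(y_j,\beta)+\psi\circ\beta,\qquad f_2=u.$$
The pairs $(\Gamma_1^{1/2}f_1,\Gamma_2^{1/2}f_2)$ form a convex set $\mathcal A\subset L_2\times L_2$. We claim that its distance $d$ from the origin is at most $1/\tau$.

Suppose $d>0$. Let $(x_1,x_2)$ be the point of the closure of $\mathcal A$ nearest the origin, divided by $d^2$. It has norm $1/d$, and its inner product with every element of $\mathcal A$ is at least one. With $w=\Gamma_1^{1/2}x_1$, this reads
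$$\langle w\cdot(g'\circ\beta)+\Gamma_2^{1/2}x_2,u\rangle+\langle w,\psi\circ\beta\rangle+\sum_j\int q_jwD_g(y_j,\beta)\ge1.$$
Both $u$ and $\psi$ range over linear spaces, so the first two terms vanish identically. Since $\mathcal U$ is dense in $L_2$, we get $w\cdot(g'\circ\beta)=-\Gamma_2^{1/2}x_2$.

Varying the $q_j$ gives $wD_g(y,\beta)\ge(y-\beta)^2$ a.e. for each rational $y\in I$, and then for all $y$ by continuity. Hence $w$ is feasible and $\tau\le1/d$, as claimed.

*Step 2: nearby alternatives.* Fix $\gamma>1/\tau$ and $x'>x$. Choose an element of $\mathcal A$ of norm below $\gamma$. Put $\epsilon=x'/\sqrt n$ and $h_n=g+\epsilon\psi$.

For each $t$, let $U_t$ equal $y_j$ with probability $\epsilon q_j(t)$. With the remaining probability, let it equal
$$\beta(t)+\epsilon\Big\{u(t)-\sum_jq_j(t)(y_j-\beta(t))\Big\}.$$
For large $n$, we have $U_t\in I$ and $h_n\in\mathcal G$. Uniformly in $t$,
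$$EU_t=\beta+\epsilon f_2+O(\epsilon^2),\qquad Eh_n(U_t)=\beta_1+\epsilon f_1+O(\epsilon^2),$$
$$E(U_t-\beta)^2=\epsilon\sum_jq_j(y_j-\beta)^2+O(\epsilon^2).$$
For each $n$, apply Lemma A.1 to $t\mapsto E(U_t,h_n(U_t),U_t^2)$, and choose $b_n$ sufficiently far along the resulting sequence. By compactness of $\Gamma_s^{1/2}$, the pairs $(b_n,h_n)$ then satisfy
$$\sqrt n\|b_n-\beta\|^2\to x',\qquad\|\sqrt n\Delta_s-x'f_s\|_{\Gamma_s}\to0\quad(s=1,2).$$

*Step 3: testing.* Under $P$ and given the covariates, the log-likelihood ratio of $P_{b_n,h_n}$ to $P$ is $N(-S_n^2/2,S_n^2)$, where $S_n^2=\sum_{s,i}\langle X_{si}-EX_s,\Delta_s\rangle^2$. The law of large numbers gives $S_n\to S$ in probability, for a constant $S<x'\gamma$.

By the Neyman–Pearson lemma and Le Cam's third lemma (van der Vaart, 1998), events of $P_{b_n,h_n}$-probability at least $1-\alpha$ have $P$-probability at least $\Phi(z_\alpha-S)-o(1)$. Apply this to $\{(b_n,h_n)\in M_n\}$, on which $\sqrt n\rho(M_n)^2\ge x$ for large $n$. Finally let $x'\downarrow x$ and $\gamma\downarrow1/\tau$. ∎

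**Proof of Theorem 4.5(ii).** *Step 1: comparison weights.* Fix $\eta>0$ and a feasible $w$ with $w=\Gamma_1^{1/2}x_1$ and $-w\cdot(g'\circ\beta)=\Gamma_2^{1/2}x_2$. In terms of the eigenpairs $(\lambda_{sk},\phi_{sk})$ of $\Gamma_s$, define
$$\zeta_{si}=\sum_k\lambda_{sk}^{-1/2}\langle x_s,\phi_{sk}\rangle\langle X_{si}-EX_s,\phi_{sk}\rangle.$$
By (C2), the series converges in $L_4$ and $E\zeta_{si}^2\|X_{si}\|^2<\infty$. Moreover $E\zeta_{si}^2=\|x_s\|^2$ and $E\zeta_{si}X_{si}=\Gamma_s^{1/2}x_s$. In particular, $w$ is bounded.

Take $\omega_{si}=(1+\eta)(\zeta_{si}-\bar\zeta_s)/(n-m)$, where the bar averages over $i>m$. Then
$$n|\omega|^2\xrightarrow{P}(1+\eta)^2(\|x_1\|^2+\|x_2\|^2),\qquad w_s^\omega=(1+\eta)\Gamma_s^{1/2}x_s+e_s,$$
with $\|e_s\|=O_P(n^{-1/2})$. Put $e=|e_1|+|e_2|+d_n$.

For $h=g+\psi\in\tilde{\mathcal G}$, suppressing the argument $t$,
$$F^h(v)-F^g(\beta)=(1+\eta)wD_g(v,\beta)+w_1^\omega\psi(\beta)+H(v).$$
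Here $H(\beta)=0$, and $H'(v)=e_1h'(v)+e_2+(1+\eta)w\psi'(v)$ has modulus at most $Ce$. Feasibility gives
$$|\langle w_1^\omega,\psi\circ\beta\rangle|=|\langle e_1,\psi\circ\beta\rangle|\le\|e\|^2,\qquad (v-\beta)^2\le wD_g(v,\beta)\le C(v-\beta)^2.$$
Young's inequality gives, for every $v$,
$$(v-\tilde\beta)^2-(1+\eta)(v-\beta)^2+Ce|v-\beta|\le C_\eta\{(\tilde\beta-\beta)^2+e^2\}.$$
Hence $A(\omega)+\int F^g(\beta)\le C_\eta(\|\tilde\beta-\beta\|^2+\|e\|^2)$.

Evaluate the decomposition and its derivative at $v=\tilde\beta$. This gives the same bound for $\sup_h\int\{F^h(\tilde\beta)-F^g(\beta)\}$ and for $Q_2(\omega)$. By (4.3),
$$Q_1(\omega)+Q_2(\omega)=o_P\{1/(\sqrt n\log n)\}.$$

*Step 2: the selected weights.* The weights $\hat\omega$ minimize (3.2), and $\eta$ and $w$ were arbitrary. Therefore
$$n|\hat\omega|^2\le\tau^2+o_P(1),\qquad Q_1(\hat\omega)+Q_2(\hat\omega)=o_P(n^{-1/2}).$$
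Also $\|w_1^{\hat\omega}\|_\infty\le|\hat\omega|(\sum_i\|X_{1i}\|_\infty^2)^{1/2}=O_P(1)$.

The event $g\in\tilde{\mathcal G}$ has probability at least $1-\alpha'\to1$. On it, Taylor's formula at $\tilde\beta$ gives, with $F$ now formed from $\hat\omega$,
$$A(\hat\omega)+\int F^g(\beta)\le Q_1(\hat\omega)+Q_2(\hat\omega)^{1/2}\|\tilde\beta-\beta\|+C\|w_1^{\hat\omega}\|_\infty\|\tilde\beta-\beta\|^2=o_P(n^{-1/2}).$$
Combine this with (A.3) and $\rho(\hat B_n)\le\hat S_+^{1/2}+\|\tilde\beta-\beta\|$ to obtain
$$\sqrt n\,\rho(\hat B_n)^2\le\tau(z_\alpha+Z)_++o_P(1).$$
Since $\hat B_n$ is honest, part (i) supplies the matching lower bound on every tail probability. ∎

**Proof of Theorem 4.5(iii).** We may take $a+1/2<p<2a$. The weight $w_0/\kappa$ is feasible, and $C^p_{\rm per}\subset\mathcal H_s$ because $p>a$. Hence $\tau<\infty$.

Put $K=(n/\log^6n)^{1/(4a+2)}$. By (A.5) for sample size $m$, the unclipped estimator has squared bias at most $CK^{-2p}$ and conditional variance at most $CK^{2a+1}/m$ on $\Omega_m$. Both are $o\{1/(\sqrt n\log n)\}$. Clipping does not increase the error.

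It remains to bound $d_n$. The set in Step 1 of Section 3.2 is non-empty with probability tending to one, and for it (A.2) holds with $\varepsilon=O_P(n^{-1/2}\log n)$. Let $(b,h)$ belong to it, and put $\psi=h-g$. Equations (A.7)–(A.9), together with $|D_h(b,\beta)|\le C\Delta_2^2$, give on $\Omega_m$
$$|\langle f,\psi\circ\beta\rangle|\le C\|f\|_{C^p}\,\varepsilon\qquad(f\in C^p_{\rm per}).\tag{A.10}$$

In the finite-dimensional case of (S3), the supremum of the left side over $\|f\|_{C^p}\le1$ is a norm on $\Psi$. Hence $d_n\le C\varepsilon$.

In the other case, $\beta$ is Lipschitz and has range $I$. Let $N=\|\psi\|_\infty>0$. The Landau–Kolmogorov inequality and (G3) give $\|\psi\|_{C^1}\le CN^{1-1/r}$. Thus $\psi\circ\beta$ has constant sign and modulus at least $N/2$ on an interval of length $\ell=cN^{1/r}$.

Taking for $f$ a smooth bump on this interval, (A.10) yields $N\ell\le C\ell^{-p}\varepsilon$. Therefore
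$$d_n\le C\varepsilon^{(r-1)/(r+p+1)}.$$
The exponent exceeds $1/2$ because $r>p+3$. In both cases (4.3) follows. ∎

## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Aronow, P. M. and Lopatto, P. (2026). Adaptive confidence sets for binary regression without design smoothness. arXiv:2608.01309.

Babii, A. (2020). Honest confidence sets in nonparametric IV regression and other ill-posed models. *Econometric Theory* 36, 658–706.

Bull, A. D. and Nickl, R. (2013). Adaptive confidence sets in $L^2$. *Probab. Theory Related Fields* 156, 889–919.

Burger, M. and Osher, S. (2004). Convergence rates of convex variational regularization. *Inverse Problems* 20, 1411–1421.

Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. *Ann. Statist.* 34, 202–228.

Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7, 331–368.

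Castillo, I. and Nickl, R. (2013). Nonparametric Bernstein–von Mises theorems in Gaussian white noise. *Ann. Statist.* 41, 1999–2028.

Clason, C., Kaltenbacher, B. and Wachsmuth, D. (2016). Functional error estimators for the adaptive discretization of inverse problems. *Inverse Problems* 32, 104004.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

Guha Niyogi, P. and Dhar, S. S. (2024). Identifying arbitrary transformation between the slopes in scalar-on-function regression. arXiv:2407.19502.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Ann. Statist.* 35, 70–91.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17, 1001–1008.

Nickl, R. and Szabó, B. (2016). A sharp adaptive confidence ball for self-similar functions. *Stochastic Process. Appl.* 126, 3913–3934.

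Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34, 229–253.

Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.* 43, 1391–1428.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

Visintin, A. (1984). Strong convergence results related to strict convexity. *Comm. Partial Differential Equations* 9, 439–466.

Young, L. C. (1969). *Lectures on the Calculus of Variations and Optimal Control Theory.* Saunders.
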